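# A Direct Competitive Analysis of Two-Timescale Edge Resource Provisioning, with Two Corrections

Claude

*Autonomous unpublished manuscript*

***Abstract*—You, Jiao, Bhattacharya and Zhang proposed an online framework that routes workload in every time slot and provisions virtual machines in every time frame. They stated an expected competitive ratio $r=r_1r_2r_3$, derived through a surrogate objective, dual fitting and a rounding analysis. We replace this derivation with one charging argument. It gives the ratio $1+r_3\le\max\{r,3/2\}$ for every outcome of the rounding, provided that $r$ is defined and the routing satisfies a condition implied by the optimality equations used in the original proof. Read literally, the published statement is false: two small instances show that neither the routing condition nor a correction for small $r$ can be omitted. For a slightly amended framework, the same argument needs no routing condition.**

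## I. Introduction

An edge network can redirect requests almost at once, but it needs much longer to start virtual machines (VMs). You, Jiao, Bhattacharya and Zhang [1] modeled this situation as an online problem on two timescales. Their framework routes workload by linear programming, chooses fractional VM counts by regularization [2], and rounds the counts in pairs [3], [4]. Their main theorem states that its expected cost is at most $r=r_1r_2r_3$ times the offline optimum, for explicit functions $r_1,r_2,r_3$ of the input parameters.

The derivation in [1] has three stages. First, it compares the true objective with a surrogate, in both directions. Second, it builds a dual solution from Karush-Kuhn-Tucker (KKT) multipliers and estimates the fractional cost through logarithmic inequalities. Third, it bounds the cost of rounding by charging VM costs to routing costs.

We show that the charging idea of the third stage suffices on its own. Any decision within capacity has a bounded provisioning cost per frame, while even the offline optimum pays for routing in every frame. Comparing these two amounts requires no surrogate, no dual program and no expectation. Of the regularization and the rounding, we use only that they respect the capacities.

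The published inequality is false without qualification, so we prove a corrected form. We assume throughout that the denominators in $r$ are positive, and obtain the following results.

1. The original algorithms have ratio at most $1+r_3$ whenever their routing has *bounded detours*, a property that follows from the KKT equations assumed in [1]. This ratio is at most $r$ whenever $r\ge3/2$.
2. If the routing step penalizes overload instead of forbidding it, and VM counts are explicitly capped, the ratio $1+r_3$ holds without the detour condition.
3. The bound $r$ can fail if either the detour condition or the restriction on $r$ is dropped. These restrictions exclude only inputs on which a step of the original proof is false.

## II. Model Formulation

### A. Settings and Notations

**Cloudlets and Timescales.** We use the model of [1]. The cloudlets form a set $J$, and the frames are $T=\{1,\dots,|T|\}$. Frame $t$ consists of the slots $\tau\in S_t$, and all frames have the same length.

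**Workload.** In slot $\tau$ of frame $t$, workload $\lambda_{it\tau}$ arrives at cloudlet $i$. An amount $x_{ijt\tau}$ is sent to cloudlet $j$ at unit price $a_{ijt\tau}$. The resulting load at $j$ is $\ell_{jt\tau}=\sum_i x_{ijt\tau}$.

**Resources.** Cloudlet $j$ hosts at most $C_j$ VMs, where $C_j$ is an integer, and each VM handles workload $e_j$. The $y_{jt}$ VMs chosen after observing frame $t$ serve frame $t+1$. The unit prices of operation, switching and unserved load are $b_{jt}$, $c_j$ and $d_j$.

All data are nonnegative. We write $a_{\min}$, $a_{\max}$ and $d_{\max}$ for extrema over all indices, and set
$$\Lambda_t=\sum_{\tau,i}\lambda_{it\tau},\qquad \Lambda=\sum_t\Lambda_t,\qquad \Lambda_{\min}=\min_t\Lambda_t,$$
$$m_{it\tau}=\min_k a_{ikt\tau},\qquad \Delta_{jt}=b_{jt}+c_j+|S_t|d_je_j.$$

### B. Problem Formulation

Let $Q(x)=\sum_{t,\tau,i,j}a_{ijt\tau}x_{ijt\tau}$ be the routing cost, and let $z^+=\max\{z,0\}$. The problem is to minimize
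$$P_L(x,y)=Q(x)+\sum_{t,j}\Big[b_{j,t+1}y_{jt}+c_j(y_{jt}-y_{j,t-1})^++d_j\sum_\tau(\ell_{j,t+1,\tau}-e_jy_{jt})^+\Big]$$
subject to
$$\sum_jx_{ijt\tau}\ge\lambda_{it\tau},\qquad x_{ijt\tau}\ge0,\tag{1a}$$
$$y_{jt}\in\{0,1,\dots,C_j\}.\tag{1b}$$
Here $y_{j0}=0$, and $b$ and $x$ vanish after the last frame. We denote the offline optimum by $\mathrm{OPT}$.

**The Published Ratio.** The ratio stated in [1, Section IV] is $r=r_1r_2r_3$, where
$$r_1=2+\frac{\max_{j,t}(\Delta_{jt}+2b_{jt}+|S_t|d_je_j)}{\min_jc_j},\qquad r_2=1+\eta|J|\max_je_jC_j,\qquad r_3=\delta'+\delta'',$$
$$\delta'=\frac{2|J|\max_{j,t}b_{jt}C_j}{a_{\min}\Lambda_{\min}}+\frac{d_{\max}}{a_{\min}},\qquad \delta''=\frac{|J|\max_{j,t}\Delta_{jt}C_j}{a_{\min}\Lambda_{\min}}.$$
Here $\eta=\ln(1+1/\varepsilon)$ for a parameter $\varepsilon>0$. As these formulas require, we always assume that $a_{\min}$, $\Lambda_{\min}$ and $\min_jc_j$ are positive.

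## III. Two-Timescale Framework

### A. The Original Algorithms

The following three algorithms are those of [1].

**Algorithm 1 (routing, every slot).** Choose $\hat x$ to minimize the slot's routing cost subject to (1a) and $\ell_{jt\tau}\le e_jC_j$ for all $j$. Denote its loads by $\hat\ell$.

Statements about the original algorithms refer to inputs on which this program is feasible.

**Algorithm 2 (fractional provisioning, every frame).** Starting from $\hat y_{j0}=0$, choose $(\hat y_t,\hat v_t)$ to minimize
$$\sum_j\Big[2b_{jt}y_j+d_j\sum_\tau v_{j\tau}+\frac{\Delta_{jt}}{\eta}\Big((y_j+\varepsilon)\ln\frac{y_j+\varepsilon}{\hat y_{j,t-1}+\varepsilon}-y_j\Big)\Big]$$
over $y,v\ge0$, subject to
$$e_jy_j+v_{j\tau}\ge\hat\ell_{jt\tau},\qquad \sum_jv_{j\tau}\ge\sum_i\lambda_{it\tau}-\sum_je_jC_j.\tag{2}$$

**Algorithm 3 (rounding, every frame).** Start from $\theta=\hat y_t$. While two coordinates $\theta_j,\theta_k$ are non-integral, put
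$$\omega_1=\min\{\lceil\theta_j\rceil-\theta_j,\ \theta_k\},\qquad\omega_2=\min\{\theta_j,\ \lceil\theta_k\rceil-\theta_k\}.$$
With probability $\omega_2/(\omega_1+\omega_2)$, transfer $\omega_1$ from $k$ to $j$. Otherwise transfer $\omega_2$ from $j$ to $k$. If one non-integral coordinate $j$ remains at the end, set it to $\lceil\hat y_{jt}\rceil$. Output $\bar y_t=\theta$.

### B. The Routing Condition

We say that $\hat x$ has *bounded detours* if
$$\hat x_{ijt\tau}>0\quad\Longrightarrow\quad a_{ijt\tau}\le m_{it\tau}+d_{\max}.\tag{D}$$

The proof in [1] relies on a stronger premise. Although $\hat x$ is computed separately, that proof takes it to satisfy the KKT equations of the joint routing and provisioning program. In each slot, equations (11a), (11c) and (11g) of [1] supply numbers $\beta_i$ and $0\le\varphi_j\le d_j$ such that $\beta_i\le a_{ij}+\varphi_j$, with equality when $\hat x_{ij}>0$. If $\hat x_{ij}>0$ and $k$ is a cheapest destination for $i$, then
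$$a_{ij}\le\beta_i\le a_{ik}+\varphi_k\le m_i+d_{\max}.$$
Thus (D) holds whenever those equations do.

### C. An Amendment

Define the routing cost with overload penalty by
$$F(x)=Q(x)+\sum_{t,\tau,j}d_j(\ell_{jt\tau}-e_jC_j)^+.$$
The *amended algorithms* differ from the original ones in two places. Algorithm 1 minimizes the current slot's share of $F$ subject only to (1a), which is still a linear program. Algorithm 2 has the additional constraints $y_j\le C_j$.

## IV. Competitive Analysis

**Theorem 1.** *Let $\rho=1+d_{\max}/a_{\min}+\delta''$. For every outcome of the rounding, the output $(\hat x,\bar y)$ is feasible, and the following hold.*

*(a) The original algorithms satisfy $P_L(\hat x,\bar y)\le\rho\,\mathrm{OPT}$ if (D) holds.*

*(b) The amended algorithms satisfy $P_L(\hat x,\bar y)\le\rho\,\mathrm{OPT}$, with no routing condition.*

*(c) The original algorithms satisfy $P_L(\hat x,\bar y)\le(a_{\max}/a_{\min}+\delta'')\,\mathrm{OPT}$, with no routing condition.*

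*Moreover, $\rho\le1+r_3\le\max\{r,3/2\}$. In particular, if $r\ge3/2$, then (a) and (b) give $E[P_L(\hat x,\bar y)]\le r_1r_2r_3\,\mathrm{OPT}$.*

Our only lower bound on the optimum is the cheapest routing cost $L=\sum_{t,\tau,i}\lambda_{it\tau}m_{it\tau}$. By (1a),
$$a_{\min}|T|\Lambda_{\min}\le a_{\min}\Lambda\le L\le\mathrm{OPT}.\tag{3}$$
Parts (a) and (b) follow from the chain
$$\begin{aligned}P_L(\hat x,\bar y)&\le F(\hat x)+\delta''L&&\text{(4a)}\\&\le\rho L&&\text{(4b)}\\&\le\rho\,\mathrm{OPT}.&&\text{(4c)}\end{aligned}$$
Theorems 2 and 3 below give feasibility and (4a), Theorem 4 gives (4b), and (3) gives (4c). Part (c) uses the second estimate of Theorem 4 in the same chain.

To compare the constants, note that $d_{\max}/a_{\min}\le\delta'$, that $r_1\ge3$ because $\Delta_{jt}\ge c_j$, and that $r_2\ge1$. Hence
$$\rho\le1+r_3\le1+r/3\le\max\{r,3/2\}.$$

### A. Feasibility

**Theorem 2.** *For both the original and the amended algorithms, $0\le\hat y_{jt}\le C_j$, and $\bar y$ satisfies (1b).*

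*Proof.* See Appendix A. □

### B. Provisioning Cost

**Theorem 3.** *Every feasible $(x,y)$ satisfies $P_L(x,y)\le F(x)+\delta''L$.*

*Proof.* See Appendix B. □

### C. Routing Cost

**Theorem 4.** *We have $F(\hat x)\le(1+d_{\max}/a_{\min})L$ for the amended algorithms, and for the original algorithms under (D). With or without (D), the original algorithms satisfy $F(\hat x)\le(a_{\max}/a_{\min})L$.*

*Proof.* See Appendix C. □

## V. Evaluation on Two Counterexamples

This section explains why the published statement needs correction. It is not used in the proof of Theorem 1.

### A. Setup

Take two cloudlets, any number of frames, and one slot per frame. Let $b_{jt}=c_j=d_j=e_j=C_j=1$, and let the workloads be $\lambda_1=2$ and $\lambda_2=0$ in every slot. Algorithm 1 is then feasible, and
$$\Delta_{jt}=3,\qquad r_1=8,\qquad r_2=1+2\eta,\qquad\delta'=\delta''=\frac3{a_{\min}},\qquad r=\frac{48(1+2\eta)}{a_{\min}}.$$

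### B. Results

**The Routing Condition Cannot Be Dropped.** Let $a_{11}=a_{22}=1$ and $a_{12}=a_{21}=M\ge1$. Algorithm 1 must send at least one unit to cloudlet 2 in each slot, so it pays at least $(M+1)|T|$. Keeping all workload at cloudlet 1 with $y=0$ is feasible and costs at most $4|T|$. The ratio of the original algorithms is therefore at least $(M+1)/4$, whereas $r$ does not depend on $M$. This also shows that the linear dependence on $a_{\max}/a_{\min}$ in Theorem 1(c) is necessary.

**Small Values of $r$ Must Be Corrected.** Now let every routing price equal $M$, so that (D) holds. For $M>48(1+2\eta)$ we have $r<1$. Since $\mathrm{OPT}\ge 2M|T|>0$, no feasible solution costs at most $r\,\mathrm{OPT}$.

In both instances the violation for large $M$ grows linearly with $|T|$, so an additive constant does not repair it.

**The Excluded Range.** The rounding step of [1], its Theorem 4, asserts that
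$$E[P_{NL}(\hat x,\bar y)]\le r_3P_{NL}(\hat x,\hat y)\tag{5}$$
for the surrogate objective
$$P_{NL}(x,y)=Q(x)+\sum_{t,j}\Big[\Delta_{jt}(y_{jt}-y_{j,t-1})^++2b_{jt}y_{jt}+d_j\sum_\tau(\ell_{jt\tau}-e_jy_{jt})^+\Big].$$

**Theorem 5.** *For the original algorithms, (5) is false on every input with $r<3/2$.*

*Proof.* See Appendix D. □

Consequently, Theorem 1(a) gives the published bound on every input for which the KKT equations and the rounding inequality of [1] are true.

## VI. Related Work

**Two-Timescale Provisioning.** The closest work is [1], to which the model, the original algorithms and the constants are due. Its regularizer comes from Buchbinder, Chen and Naor [2], and its rounding belongs to the family of pipage and dependent rounding [3], [4]. More recently, Liu, Koksal and Shi [5] studied two-timescale provisioning with Markovian scheduling and proved regret bounds against a static benchmark.

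We know of no analysis of the framework of [1] besides the original one. The idea of bounding VM counts by capacities and charging the result to routing is taken from [1, Appendix D]. Our contribution is to apply it to the true objective, which makes the other stages unnecessary, and to identify the corrections that the statement needs.

**Direct Analyses of Switching Costs.** Competitive ratios governed by the quotient of a switching price and a minimum service price appear in the work of Lin, Liu, Wierman and Andrew [6]. Shi, Lin and Jiao [7] discuss this dependence and how regularization avoids it. Lin, Goel and Wierman [8] and Zhang et al. [9], [10] showed that, under growth conditions, an algorithm can be competitive while ignoring switching costs.

Our argument is of this kind, and it also shows how little the ratio $r$ certifies. Cheapest routing with no VMs at all costs at most $L+d_{\max}\Lambda\le\rho\,\mathrm{OPT}$. Thus neither $r$ nor $\rho$ measures the benefit of regularization. Our results concern the end-to-end guarantee. We do not reprove the intermediate ratios of [1], and we make no claim about its experiments.

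## VII. Conclusion

The corrected guarantee of [1] follows from three elementary facts. VM counts stay within capacity, the cost of such counts can be charged to unavoidable routing, and bounded detours keep the routing cost near its minimum. When $r$ is defined, these facts give the ratio $1+r_3\le\max\{r,3/2\}$ for every rounding outcome, under (D) for the original algorithms and without (D) for the amended ones. Zero routing prices, for which $r$ is undefined, lie outside this analysis.

## Appendix

### A. Proof of Theorem 2

The amended Algorithm 2 imposes $\hat y_{jt}\le C_j$. For the original one, we use induction from $\hat y_{j0}=0$. Suppose $\hat y_{j,t-1}\le C_j$. For $y_j>C_j$, the derivative of the objective in $y_j$ is
$$2b_{jt}+\frac{\Delta_{jt}}\eta\ln\frac{y_j+\varepsilon}{\hat y_{j,t-1}+\varepsilon}>0.$$
Lowering such a $y_j$ to $C_j$ therefore strictly improves the objective. It also preserves (2), since $\hat\ell_{jt\tau}\le e_jC_j$. Hence $\hat y_{jt}\le C_j$.

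A transfer in Algorithm 3 never raises a coordinate above its ceiling or lowers one below zero. Because $C_j$ is an integer, each $\theta_j$ stays in $[0,C_j]$, and also $\lceil\hat y_{jt}\rceil\le C_j$. Each transfer makes at least one more coordinate integral, so the algorithm terminates with (1b). □

### B. Proof of Theorem 3

$$\begin{aligned}P_L(x,y)&\le Q(x)+\sum_{t,j}\Big[(b_{jt}+c_j)C_j+d_j\sum_\tau\ell_{jt\tau}\Big]&&\text{(6a)}\\&\le F(x)+\sum_{t,j}\Delta_{jt}C_j&&\text{(6b)}\\&\le F(x)+\delta''a_{\min}|T|\Lambda_{\min}&&\text{(6c)}\\&\le F(x)+\delta''L.&&\text{(6d)}\end{aligned}$$

In (6a) we use $0\le y_{jt}\le C_j$ and shift the frame index of $b$ and $\ell$, which only adds nonnegative first-frame terms. In (6b) we use $\ell_{jt\tau}\le(\ell_{jt\tau}-e_jC_j)^++e_jC_j$. In (6c) we bound each of the $|T||J|$ summands by their maximum and insert the definition of $\delta''$. Finally, (6d) is (3). □

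### C. Proof of Theorem 4

The original Algorithm 1 creates no overload, so $F(\hat x)=Q(\hat x)$. It also satisfies $\sum_j\hat x_{ijt\tau}=\lambda_{it\tau}$, since any surplus could be removed at a strict saving. Thus $F(\hat x)\le a_{\max}\Lambda$, and under (D),
$$F(\hat x)\le\sum_{t,\tau,i}\lambda_{it\tau}(m_{it\tau}+d_{\max})=L+d_{\max}\Lambda.$$

The amended Algorithm 1 minimizes $F$ subject to (1a), because both separate over slots. Let $x^0$ send each workload to a cheapest destination. Its routing cost is $L$ and its total load is $\Lambda$, so
$$F(\hat x)\le F(x^0)\le L+d_{\max}\Lambda.$$

All claims now follow from $\Lambda\le L/a_{\min}$, which is part of (3). □

### D. Proof of Theorem 5

By Theorem 2, $0\le\hat y_{jt}\le C_j$, and by Appendix C the total load of $\hat x$ is $\Lambda$. Using (3) and $L\le Q(\hat x)$, we obtain
$$P_{NL}(\hat x,\hat y)\le Q(\hat x)+\sum_{t,j}(\Delta_{jt}+2b_{jt})C_j+d_{\max}\Lambda\le Q(\hat x)+r_3L\le(1+r_3)Q(\hat x).$$
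If $r<3/2$, then $r_3\le r/3<1/2$, so the right side of (5) is at most $\frac34Q(\hat x)$. Its left side is at least $Q(\hat x)>0$. □
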